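\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ecore}{\mathcal{E}_{\mathrm{core}}}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Risk Bounds for Dual-Channel Tensor Neural Networks:\\ A Short Proof by Counting and Gating}
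\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The dual-channel tensor neural network (DC-TNN) of Chen, Li, Zheng and Pei predicts a response from an estimated Tucker core and a few selected entries of a tensor. Their main theorem bounds its risk by an approximation term, a core estimation term and a selection term. We give a short, self-contained proof of this bound. One exponential moment controls the stochastic error, with no chaining, peeling or localization. One ReLU identity evaluates piecewise Taylor polynomials, with no approximate multiplication networks. The only non-elementary fact we quote is Warren's bound on the sign patterns of polynomials. The proof allows an unbounded selector and improves the approximation term from $W^{-2\beta/d}$ to $W^{-4\beta/d}$, which is what the optimal rate requires. We also make explicit several conventions that the printed theorem needs. In particular, over-specified loadings fitted on the training sample cost an additional term, and an example shows that the bound can fail without it.
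\end{abstract}

\section{Introduction}\label{sec:intro}

A tensor covariate often carries signal of two kinds: a \emph{global low-rank component} and a few \emph{individual entries}. \citet{chen2026dual} learn from both by passing an estimated core and a sparse linear selection of entries through two coupled ReLU channels. Their main result (Theorem~5, in their Section~4.2) says that the nonparametric part of the risk depends on the size of the core and the number of relevant entries, and not on the size of the tensor.

Existing proofs of bounds of this type have two long parts. The \emph{stochastic part} treats a noise-weighted empirical process by chaining, and separately compares empirical and population norms, in both cases under a nonconvex penalty. The \emph{approximation part} calls on a uniform approximation theorem for deep networks, which has a long proof of its own.

Both parts shorten once we prove only what the risk bound uses. After rounding, the predictors have finitely many value patterns on a doubled sample, so one weighted union bound handles the noise, the change of norm and all sparsity levels together. The approximation is needed only in $L^2$ of a single distribution, so we may discard a thin set on which the digits of the input are hard to read. Off that set, the network does exact arithmetic on digits.

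This paper contributes the following.
\begin{itemize}
\item \emph{One deviation inequality.} Lemma~\ref{lem:dev} contains the whole stochastic analysis. Its key step is $\cosh u\le e^{u^2/2}$.
\item \emph{One gate.} Lemma~\ref{lem:approx} proves the approximation bound from scratch. The same ReLU identity performs both multiplication and table lookup.
\item \emph{A sharper and explicit statement.} Theorem~\ref{thm:main} doubles the approximation exponent, holds for every weight bound $B\ge1$, and also covers loadings that depend on the training sample.
\end{itemize}

\subsection{Related Work and Distinctions}

Earlier work falls into three groups. For each we say what is borrowed and what changes.

\smallskip\noindent
\textbf{Factor-augmented networks.}
The closest earlier proof is that of \citet{fan2024factor} for FAST-NN, the vector predecessor of DC-TNN. Section~G of their supplement uses a norm comparison lemma, a weighted empirical process lemma and a chaining lemma, for classes with bounded weights. Their rates also use a separate approximation theorem. \citet{chai2026smart} follow a similar scheme. From Fan and Gu we take the comparison predictor, which inverts the projection and subtracts the common component from the selected entries. From \citet{ohn2022nonconvex} we take the deletion of entries below the clipping threshold. None of the three lemmas is needed here.

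\citet{chen2026dual} defer their own proof to a supplement, to which we did not have access. Our comparison of proofs is therefore with the literature on which they build.

\smallskip\noindent
\textbf{Fast rates without localization.}
Union bounds weighted by complexity go back to \citet{barron1991complexity}, and \citet{klusowski2016risk} combine them with a second, independent sample. Using a negative quadratic term in place of localization is the offset method of \citet{liang2015learning}. Counting activation patterns layer by layer is due to \citet{bartlett1998almost} and \citet{bartlett2019nearly}. Lemma~\ref{lem:dev} combines these ideas in a two-sided form, so that the same inequality serves for the estimator and for the comparison predictor.

\smallskip\noindent
\textbf{Approximation by ReLU networks.}
The rate in Lemma~\ref{lem:approx} is known. See \citet{kohler2021rate}, \citet{lu2021deep} and \citet{fan2024factor}, and see \citet{nagler2026optimal} for the sharp uniform result. The usual construction, reviewed by Nagler, has modules for localization, coefficient fitting, approximate monomials, approximate products and boundary repair. We keep the two-scale Taylor grid of Kohler and Langer, the digit extraction and logical gate of \citet{bartlett2019nearly}, and two standard devices: shifting a grid \citep[e.g.,][]{bauer2019deep} and trading depth for weight size \citep[e.g.,][]{nagler2026optimal}. Applying the gate to real numbers then replaces the fitting, monomial and product modules by two exact formulas, and no boundary repair is required.

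\smallskip\noindent
\textbf{Organization.}
Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proof} contains the entire proof. Appendix~\ref{app:examples} gives examples that explain the hypotheses; the proof does not use them.

\section{Core--Refinement Model and Two-Stage Training}\label{sec:model}

\subsection{Tucker Model in Vector Form}

We observe $n$ independent copies of $(\cX,y)$, where $\cX=\mathcal C\times_{m=1}^M A_m+\mathcal V$ and $A_m\in\RR^{D_m\times R_m}$. After vectorization the model is
\[
\bx=A\bc+\bv\in\RR^p,\qquad y=f^*(\bz)+\varepsilon,\qquad \bz=(\bc,\bv_{\cJ})\in\RR^d .
\]
Here $A=\bigotimes_m A_m$, $p=\prod_m D_m$, the index set $\cJ$ is unknown, and $d=\prod_m R_m+|\cJ|$ is the effective dimension. We write $A_{\cJ}$ for the rows of $A$ indexed by $\cJ$, and $\Sigma=\EE\bv\bv^\top$. Unmarked norms are Euclidean or spectral. We put $u_+=\max(u,0)$, and $T_V$ denotes coordinatewise truncation to $[-V,V]$.

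\subsection{Dual-Channel Network and Estimator}

The first stage supplies loadings $\hat A_m\in\RR^{D_m\times\bar R_m}$ with $\bar R_m\ge R_m$. Put $\hat A=\bigotimes_m\hat A_m$. The core channel receives $\hat A^\top\bx\in\RR^{\bar r}$, where $\bar r=\prod_m\bar R_m$. The refinement channel receives $\Theta\bx\in\RR^{\bar k}$, where $\bar k=\prod_m\bar K_m\ge|\cJ|$. The \emph{selector} $\Theta$ is an arbitrary real matrix with $Q=\bar kp$ entries.

The four weight tensors of a dual-channel layer are the four blocks of one matrix. Stacking the channels therefore identifies a DC-TNN with a fully connected ReLU network $g$. It has $L$ hidden layers of width $W\ge2$, the sum of the two channel sizes, and its weights and biases lie in $[-B,B]$. The number of these parameters is
\[
S=W(\bar r+\bar k+1)+(L-1)W(W+1)+W+1 .
\]
A \emph{predictor} is a function $f(\bx)=T_V\,g(\hat A^\top\bx,\Theta\bx)$. The estimator $\hat f$, with selector $\hat\Theta$, is any predictor that comes within $\dopt$ of the infimum over $(g,\Theta)$ of
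\begin{equation}\label{eq:obj}
\frac1n\sum_{i=1}^n\{y_i-f(\bx_i)\}^2+\cP(\Theta),\qquad
\cP(\Theta)=\lambda\sum_{j,k}\min\{|\Theta_{jk}|/\tau,\,1\}.
\end{equation}
The risk of $f$ is $\cR(f)=\EE\{f(\bx)-f^*(\bz)\}^2$. The expectation is over a new observation, with $g$, $\Theta$ and $\hat A$ held fixed.

\section{Statistical Guarantees for Prediction}\label{sec:theory}

\subsection{Assumptions}

Let $G_m=\hat A_m^\top A_m$ and $G=\bigotimes_m G_m$, and let $G^\dagger=(G^\top G)^{-1}G^\top$. Define
\[
\gamma=\prod_m\sigma_{\min}(G_m)=\sigma_{\min}(G),\qquad
\Ecore=\EE\|G^\dagger\hat A^\top\bv\|^2,\qquad
\nu_0=\sum_m\bar R_mD_m ,
\]
where $\hat A$ is again held fixed in the expectation. Below, $b$, $\sigma$, $c_\pm$ and $V\ge1$ are positive constants. The notation $\lesssim$, $O(\cdot)$ and $C$ hides dependence on these and on $M$, $L$, $\beta$ and $d$ only.

\begin{condition}[Loadings]\label{c:load}
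The singular values of $A_m$ lie in $[c_-D_m^{1/2},c_+D_m^{1/2}]$, and $\|A_{\cJ}\|_{\max}\le b$. The estimated loadings satisfy $\sigma_{\min}(G_m)\ge c_-$.
\end{condition}

\begin{condition}[Regression function]\label{c:reg}
The function $f^*:[-b,b]^d\to[-V,V]$ is $b$-Lipschitz. For some $\beta>0$, its partial derivatives of order $q=\lceil\beta\rceil-1$ are H\"older with exponent $\beta-q$ and constant $b$.
\end{condition}

\begin{condition}[Boundedness and noise]\label{c:noise}
We have $\|\bc\|\le b$, $\|\bv_{\cJ}\|_\infty\le b$ and $\EE\|\bv\|_1\le bp$. For all real $u$, $\EE(e^{u\varepsilon}\mid\bc,\bv)\le e^{\sigma^2u^2/2}$.
\end{condition}

The last condition is used only to evaluate $\Ecore$.

\begin{condition}[Scale and weak dependence]\label{c:dep}
We have $\hat A_m^\top\hat A_m=D_m^{-1}I$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|\Sigma\|\le b\nu_0$;
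\item[(b)] $\sum_{j,k}|\Sigma_{jk}|\le bp$, $\|\hat A\|_{\max}\le b/p$ and $\bar r\le b\nu_0$;
\item[(c)] $\sum_{j,k}|\Sigma_{jk}|\le bp$, $\|A\|_{\max}\le b$, and the column space of each $\hat A_m$ contains that of $A_m$.
\end{enumerate}
\end{condition}

Case (a) includes any $\Sigma$ with bounded spectrum. Case (b) corresponds to the bounded projections of \citet{fan2024factor}, and case (c) to the subspace recovery assumed by \citet{chen2026dual}. Conditions on $\hat A$ refer to its realized value. If they hold only on some event, the conclusions below hold on the intersection with that event.

\subsection{Finite-Sample Risk Bound}

Set $\nu=0$ if the column spaces of the $\hat A_m$ are jointly independent of the training sample. This covers fixed loadings, loadings fitted on separate data, and exact recovery of the loading spaces at the true ranks. In every other case set $\nu=\nu_0$.

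\begin{theorem}[Risk of the DC-TNN estimator]\label{thm:main}
Assume Conditions~\ref{c:load}--\ref{c:noise}. There are constants $L_0$, depending only on $\beta$, and $c_1$, depending only on $b,\sigma,c_+,V,M,L$, with the following property. Let $L\ge L_0$, $B\ge1$, and
\[
\lambda\ge c_1\frac{\log(Qn)+L\log(B(W+1))}{n},\qquad
\tau^{-1}\ge(B(W+1))^{L+1}Qn .
\]
Then for every $t>0$, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:main}
\cR(\hat f)\lesssim W^{-4\beta/d}+\Ecore+\frac{(S+\nu)\log(nW)}{n}+\lambda|\cJ|+\dopt+\frac tn .
\end{equation}
Under Condition~\ref{c:dep}, moreover, $\Ecore\lesssim\gamma^{-2}\nu_0/p$.
\end{theorem}

\noindent\textbf{Recovering the original bound.}
Let $\nu=0$, and let the input size $\bar r+\bar k$ be $O(W)$, so that $S\lesssim LW^2$. Then Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:source}
\cR(\hat f)\lesssim W^{-2\beta/d}+\gamma^{-2}\frac{\sum_m\bar R_mD_m}{\prod_mD_m}+\Lambda_n+\lambda|\cJ|+\dopt+\frac tn ,
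\end{equation}
where $\Lambda_n=LW^2\{L\log(B(W+1))+\log n\}/n$. This is the conclusion of Theorem~5 of \citet{chen2026dual}, with the same objective, tuning conditions and probability.

\begin{remark}[Reading of the original statement]\label{rem:reading}
The main text of \citet{chen2026dual} does not define $\gamma$, and it describes the boundedness, dependence and noise conditions only in words. We take $\gamma$ from the error propagation display in their Section~3. The scale in Condition~\ref{c:dep} is the one at which their requirements $\sigma_{\min}(A_m)\asymp D_m^{1/2}$ and $\sigma_{\min}(G_m)\asymp1$ agree with subspace recovery. Conditions~\ref{c:noise} and~\ref{c:dep} are our formal versions of their verbal conditions. Inequality \eqref{eq:main} assumes no weak dependence at all, either within $\bv$ or between $\bc$ and $\bv$, so it does not rest on how that condition is formalized.

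Five requirements used above are not displayed in their theorem: a large enough constant depth, a lower bound on $B$, bounded $A_{\cJ}$, input size $O(W)$, and $\nu=0$. None can simply be dropped. Appendix~\ref{app:examples} shows that \eqref{eq:source} is false if any one of them is omitted.
\end{remark}

The requirement $\nu=0$ deserves attention, because Algorithm~1 of \citet{chen2026dual} runs both stages on one sample.

\begin{proposition}[Reusing the sample]\label{prop:reuse}
Suppose over-specified loadings are computed by higher-order SVD from the training tensors. There is a sequence of models satisfying Conditions~\ref{c:load}--\ref{c:dep}, with admissible tuning and $t=\log n$, in which the right side of \eqref{eq:source} tends to zero, while with probability at least $1-1/n$ some exact minimizer of \eqref{eq:obj} has risk $1-n^{-2}$.
\end{proposition}

\subsection{Optimal Rate}

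Balancing the first and third terms of \eqref{eq:main} gives the following.

\begin{corollary}
In Theorem~\ref{thm:main}, assume Condition~\ref{c:dep}, $\nu=0$, $\bar r+\bar k=O(W)$ and $\log B\lesssim\log n$. Take $W\asymp(n/\log n)^{d/(4\beta+2d)}$ and the smallest admissible $\lambda$. With probability at least $1-3e^{-t}$,
\[
\cR(\hat f)\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+d}}+\gamma^{-2}\frac{\sum_m\bar R_mD_m}{\prod_mD_m}+\frac{|\cJ|\log(Qn)}{n}+\dopt+\frac tn .
\]
\end{corollary}

\begin{remark}
This is the rate announced in Corollary~6 of \citet{chen2026dual}, at a different width. The improved exponent matters here: balancing $W^{-2\beta/d}$ against $\Lambda_n$ in \eqref{eq:source} yields only $(\log n/n)^{\beta/(\beta+d)}$.
\end{remark}

\section{Conclusion}\label{sec:conc}

The DC-TNN risk bound follows from a count of rounded predictors, one exponential moment and an exact gating construction. The tensor structure enters only through the core error and the number of loading parameters, so the same proof applies to vector factor models by taking $M=1$. We have not determined the smallest additional term that suffices when over-specified loadings are fitted on the training sample.

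\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We quote one result, the bound of \citet{warren1968lower} in the form of \citet[Theorem~8.3]{anthony1999neural}. If $P_1,\dots,P_m$ are real polynomials of degree at most $r\ge1$ in $k\le m$ variables, then the vector $(\one\{P_j>0\})_{j\le m}$ takes at most $2(2emr/k)^k$ values on $\RR^k$. For $k>m$ it takes at most $2^k$ values. So in all cases the number of values is at most
\begin{equation}\label{eq:warren}
(11mr)^k .
\end{equation}

\subsection{One Deviation Inequality}

For a function $f$ with values in $[-V,V]$, put $h=f(\bx)-f^*(\bz)$ and
\[
\ell_f=\{y-f(\bx)\}^2-\varepsilon^2=h^2-2\varepsilon h .
\]
Then $\EE\ell_f=\cR(f)$. Let $\cR_n(f)$ be the sample mean of $\ell_f$. The objective \eqref{eq:obj} differs from $\cR_n(f)+\cP(\Theta)$ by a term that does not involve $f$.

In this subsection the loadings of a predictor are also allowed to vary. If $\nu=\nu_0$ they are arbitrary. If $\nu=0$ we condition on the column spaces and allow all loadings with those column spaces. All suprema below are of jointly Borel functions over Borel parameter sets, and so are measurable after completion.

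\begin{lemma}\label{lem:dev}
For a suitable $c_1$, with probability at least $1-3e^{-t}$, every predictor $f$ with selector $\Theta$ satisfies
\[
|\cR_n(f)-\cR(f)|\le\tfrac12\cR(f)+\cP(\Theta)+\rho,\qquad
\rho=C\,\frac{(S+\nu)\log(nW)+t}{n}.
\]
\end{lemma}

\begin{proof}
Given $f$, form $\bar f$ by deleting the entries of $\Theta$ with modulus below $\tau$ and then rounding the output up to a multiple of $V/n$. Let $\cF_s$ be the set of functions $\bar f$ obtained when $s$ entries survive. In that case $\cP(\Theta)\ge\lambda s$.

\smallskip\noindent\textbf{Step 1: Counting.}
Fix $2n$ inputs, and fix one of the at most $Q^s$ supports of the surviving entries. There remain $S+s+\nu$ real parameters, which we let range freely. (When $\nu=0$, a change of basis in the column spaces is absorbed by the first layer.)

Once we know which units of the earlier layers are active at each input, the pre-activations of the next layer are fixed polynomials in the parameters, of degree at most $L+M+1$. The activity of that layer is thus decided by the signs of $2nW$ polynomials. In the same way, the rounded outputs are decided by comparing $2n$ polynomials with the $2n$ levels $jV/n$, $-n\le j<n$. Apply \eqref{eq:warren} at each of these $L+1$ stages. It follows that $\cF_s$ has at most
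\[
N_s=Q^s\{44n^2W(L+M+1)\}^{(L+1)(S+s+\nu)}
\]
restrictions to the $2n$ inputs. Put $\kappa_s=\log N_s+s+1$. Then
\begin{equation}\label{eq:kappa}
\sum_{s\ge0}N_se^{-\kappa_s}\le1,\qquad \kappa_s\lesssim(S+\nu)\log(nW)+s\log(QnW).
\end{equation}

\smallskip\noindent\textbf{Step 2: The exponential moment.}
Let $Z_i=(\bc_i,\bv_i)$, and let $Z_1',\dots,Z_n'$ be an independent sample from the same law. Write $h_i$ and $h_i'$ for the values of $\bar f-f^*$ at $Z_i$ and $Z_i'$. Fix $\iota\in\{-1,1\}$, put $\eta=1/(8\sigma^2+32V^2)$, and define
\[
Y(\bar f)=\sum_{i=1}^nY_i,\qquad Y_i=\iota\,(h_i^2-2\varepsilon_ih_i-h_i'^2)-\tfrac12h_i'^2 .
\]
Condition on the unordered pairs $\{Z_i,Z_i'\}$. The $Y_i$ remain independent, and each pair is equally likely to be in either order. Let $u,u'\in[0,4V^2]$ be the two values of $(\bar f-f^*)^2$ on the $i$th pair. Integrating out $\varepsilon_i$ contributes a factor at most $e^{2\eta^2\sigma^2h_i^2}\le e^{\eta h_i^2/4}$. Averaging over the two orders then gives
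\[
\EE(e^{\eta Y_i}\mid\text{pairs})
\le e^{-\eta(u+u')/8}\cosh\{\eta(\iota+\tfrac38)(u-u')\}
\le e^{-\eta(u+u')/8+\eta^2(u-u')^2}\le1 .
\]
Here we used $\cosh w\le e^{w^2/2}$, $(11/8)^2<2$ and $(u-u')^2\le4V^2(u+u')$. Hence $\EE(e^{\eta Y(\bar f)}\mid\text{pairs})\le1$.

Now $Y(\bar f)$ depends on $\bar f$ only through its restriction to the $2n$ inputs. Summing over restrictions and using \eqref{eq:kappa},
\[
\EE\exp\Big[\sup_{s}\sup_{\bar f\in\cF_s}\{\eta Y(\bar f)-\kappa_s\}\Big]\le1 .
\]
By Jensen's inequality this remains true when $Y(\bar f)$ is replaced by its mean over the $Z_i'$, which is $n[\iota\{\cR_n(\bar f)-\cR(\bar f)\}-\frac12\cR(\bar f)]$. Apply Markov's inequality for both signs $\iota$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:rounded}
|\cR_n(\bar f)-\cR(\bar f)|\le\tfrac12\cR(\bar f)+\frac{\kappa_s+t}{\eta n}\qquad\text{for all $s$ and all }\bar f\in\cF_s .
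\end{equation}

\smallskip\noindent\textbf{Step 3: Undoing the rounding.}
Deleting the small entries moves $\Theta\bx$ by at most $\tau\bar k\|\bx\|_1$ in $\ell_1$ norm. It therefore moves $g$ by at most $B(BW)^L\tau\bar k\|\bx\|_1\le\|\bx\|_1/(pn)$. Put
\[
\omega=\min\{1,\ (1+\|\bx\|_1/p)/n\},\qquad \Delta=\omega\,(1+|\varepsilon|).
\]
Then $|f-\bar f|\le2V\omega$ and $|\ell_f-\ell_{\bar f}|\le8V^2\Delta$ for every predictor $f$.

Since $\EE\|\bx\|_1\le\sqrt p\,\|A\|b+bp\lesssim p$, we have $\EE\omega\lesssim1/n$. By convexity $e^\Delta\le1+\omega e^{1+|\varepsilon|}$, so $\EE e^\Delta\le1+C/n$. Hence $\EE\Delta\le C/n$, and by Markov's inequality $\sum_i\Delta_i\le C+t$ with probability at least $1-e^{-t}$. On this event, replacing $\bar f$ by $f$ in \eqref{eq:rounded} costs $O((1+t)/n)$. Finally, if $c_1$ is large enough, the contribution of $s\log(QnW)$ in \eqref{eq:kappa} is at most $\lambda s\le\cP(\Theta)$.
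\end{proof}

\subsection{Approximation by Gating}

Put $a=\lceil2\beta\rceil+1$, and recall that $q=\lceil\beta\rceil-1$.

\begin{lemma}\label{lem:approx}
Let $\mu$ be any probability measure on $[-b,b]^d$, and let $K\ge2$ be even. There is a ReLU network $\phi$ with $a+q+2$ hidden layers, width $O(K^d)$ and parameters of size $O(K^{2a+2})$ such that $\int(T_V\phi-f^*)^2\,d\mu\lesssim K^{-4\beta}$.
\end{lemma}

\begin{proof}
Let $\delta=K^{-2a}$. Map the domain onto $[\xi,\xi+\frac12]^d\subset[0,1)^d$ by a dilation and a shift, where $0\le\xi<\frac12$, and call the new variable $u$. Let $r_{kl}$ be the fractional part of $K^lu_k$. Call $u$ \emph{good} if $r_{kl}\le1-\delta$ for all $k\le d$ and $1\le l\le a$.

If $\xi$ is drawn uniformly, then each of these $r_{kl}$ is uniform on $[0,1)$, because $K$ is even. So we can fix $\xi$ for which the bad points have mass at most $ad\delta$. They contribute $O(K^{-4\beta})$ to the integral, and it suffices to achieve error $O(K^{-2\beta})$ at good points.

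We use the gate
\begin{equation}\label{eq:gate}
(w-m)_+=w\,\one\{m=0\}\qquad\text{for }w\in[0,1],\ m\in\{0,1,2,\dots\}.
\end{equation}
A nonnegative quantity that is needed later is carried forward by one unit per layer.

\smallskip\noindent\textbf{Step 1: Digits ($a$ layers).}
The $l$th base-$K$ digit of $u_k$ is $e_{kl}=\lfloor Kr_{k,l-1}\rfloor$. For $1\le j<K$, let $w=Kr_{k,l-1}-j$. The fractional part of $w$ is $r_{kl}$, so $w\notin(-\delta,0)$ at a good point. Hence
\[
I_{klj}:=\one\{e_{kl}\ge j\}=(w/\delta+1)_+-(w/\delta)_+,\qquad r_{kl}=Kr_{k,l-1}-\sum_jI_{klj}.
\]
Starting from $r_{k0}=u_k$, each layer reads one more digit of every coordinate. The number $\bar u_k=\sum_{l\le a}\sum_jK^{-l}I_{klj}$ lies in $[0,1)$ and is within $K^{-a}$ of $u_k$.

\smallskip\noindent\textbf{Step 2: Monomials ($q$ layers).}
By \eqref{eq:gate}, for $w\in[0,1]$,
\[
w\,\bar u_k=\sum_{l\le a}\sum_jK^{-l}\big(w-(1-I_{klj})\big)_+ .
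\]
So $q$ layers of width $O(K)$ compute all monomials $\bar u^\alpha$ with $|\alpha|\le q$, exactly.

\smallskip\noindent\textbf{Step 3: Lookup (two layers).}
For $i,j\in\{0,\dots,K-1\}^d$, the points with first digits $i$ and second digits $j$ form a cell of side $K^{-2}$. Let $P_{ij}$ be the Taylor polynomial of $f^*$ of degree $q$ at a point of this cell, or zero if the cell misses the domain. By Taylor's theorem, $|P_{ij}-f^*|$ is $O(K^{-2\beta})$ on the part of the domain in the cell, and $O(1)$ on the whole domain. Norms on polynomials of degree at most $q$ are equivalent, so the coefficients of $P_{ij}$ are $O(1)$. Choose a constant $H\ge1$ that bounds every $|P_{ij}|$ on $[0,1]^d$, and write
\[
\frac{P_{ij}(u)+H}{2H}=\sum_{|\alpha|\le q}\theta_{ij\alpha}u^\alpha\in[0,1].
\]
The mismatch count $m_l(i)=\#\{k:e_{kl}\ne i_k\}$ is affine in the indicators of Step~1. Indeed $\one\{e_{kl}=h\}=I_{klh}-I_{kl,h+1}$, with $I_{kl0}=1$ and $I_{klK}=0$. Two layers of width $O(K^d)$ therefore compute
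\[
\phi=-H+2H\sum_j\Big(\sum_{i,\alpha}\theta_{ij\alpha}\big(\bar u^\alpha-m_1(i)\big)_+-m_2(j)\Big)_+ .
\]
Applying \eqref{eq:gate} twice shows that $\phi=P_{ij}(\bar u)$, where $(i,j)$ is the cell of $u$. Thus $|\phi-f^*(u)|\lesssim K^{-a}+K^{-2\beta}\lesssim K^{-2\beta}$, and truncation does not increase this error. The largest parameters occur in Step~1 and are $O(K^2/\delta)$.
\end{proof}

\subsection{Completing the Proof}

\noindent\textbf{The comparison predictor.}
Let $\Theta_0$ select the coordinates in $\cJ$ using $|\cJ|$ unit entries, so that $\cP(\Theta_0)\le\lambda|\cJ|$. With $\zeta=G^\dagger\hat A^\top\bv$,
\[
\hat\bz:=\big(G^\dagger\hat A^\top\bx,\ \ \bx_{\cJ}-A_{\cJ}G^\dagger\hat A^\top\bx\big)=\bz+(\zeta,-A_{\cJ}\zeta).
\]
By Condition~\ref{c:load}, $\hat\bz$ is a linear function of the network input with bounded coefficients, and $\EE\|\hat\bz-\bz\|^2\lesssim\Ecore$. One hidden layer computes $T_b\hat\bz=(\hat\bz+b)_+-(\hat\bz-b)_+-b$, which is at least as close to $\bz$ as $\hat\bz$ is.

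Apply Lemma~\ref{lem:approx} to the law of $T_b\hat\bz$, and put $f_0=T_V\phi(T_b\hat\bz)$. The combined network has $L_1=a+q+3$ hidden layers. For some constant $C_1\ge3$, its width is at most $C_1K^d$ and its parameters are bounded by $C_1K^{2a+2}$. Take the largest even $K\ge2$ with $C_1K^d\le W$. If there is none, then $W$ is bounded and \eqref{eq:main} follows from $\cR(\hat f)\le4V^2$. Otherwise $K\asymp W^{1/d}$, and since $f^*$ is Lipschitz,
\begin{equation}\label{eq:comp}
\cR(f_0)\lesssim W^{-4\beta/d}+\Ecore .
\end{equation}

\smallskip\noindent\textbf{Meeting the weight bound.}
The parameters of this network are at most $\Gamma=W^{2a+2}$. Divide the matrix of its $l$th affine map by $\Gamma$ and the bias by $\Gamma^l$. All parameters now lie in $[-1,1]$, and the output $o$ has been divided by $\Gamma^{L_1+1}$. An extra layer holding $\lfloor W/2\rfloor$ copies each of $o_+$ and $(-o)_+$ can multiply the output by any factor in $[0,\lfloor W/2\rfloor]$, using parameters in $[-1,1]$. Since $W\ge6$, this range contains $1$ and $\sqrt W$. So $4(a+1)(L_1+1)$ extra layers restore the output, and further layers can leave it unchanged. Thus $f_0$ is a predictor whenever $B\ge1$ and $L\ge L_0:=L_1+4(a+1)(L_1+1)$.

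\smallskip\noindent\textbf{The risk bound.}
On the event of Lemma~\ref{lem:dev}, use that lemma for $\hat f$, then the definition of $\hat f$, then the lemma for $f_0$:
\begin{align*}
\tfrac12\cR(\hat f)&\le\cR_n(\hat f)+\cP(\hat\Theta)+\rho\\
&\le\cR_n(f_0)+\cP(\Theta_0)+\dopt+\rho
\le\tfrac32\cR(f_0)+2\lambda|\cJ|+\dopt+2\rho .
\end{align*}
Together with \eqref{eq:comp}, this proves \eqref{eq:main}.

\smallskip\noindent\textbf{The core term.}
Assume Condition~\ref{c:dep}, so that $\hat A^\top\hat A=p^{-1}I$.

In case (a), the matrix $G^\dagger\hat A^\top$ has at most $d$ rows and norm at most $\gamma^{-1}p^{-1/2}$. Hence $\Ecore\le d\gamma^{-2}\|\Sigma\|/p$.

In case (b), $\Ecore\le\gamma^{-2}\tr(\hat A^\top\Sigma\hat A)\le\gamma^{-2}\bar r\,\|\hat A\|_{\max}^2\sum_{j,k}|\Sigma_{jk}|\lesssim\gamma^{-2}\bar r/p$.

In case (c), $p\hat A\hat A^\top A=A$, so $G^\dagger\hat A^\top=(A^\top A)^{-1}A^\top$. Hence $\Ecore\lesssim p^{-2}\tr(A^\top\Sigma A)\lesssim1/p$, while $\gamma\le\|\hat A\|\|A\|\le c_+^M$.

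In each case $\Ecore\lesssim\gamma^{-2}\nu_0/p$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Examples Behind Remark~\ref{rem:reading}}\label{app:examples}

Throughout, $M=2$, $R_1=R_2=1$, $\bar k=1$ and $V=1$. A \emph{sign} is a uniform random element of $\{-1,1\}$, and $e_j$ is the $j$th coordinate vector.

\begin{proof}[Proof of Proposition~\ref{prop:reuse}]
Let $D_1=D_2=D=2n^3+2$ and $\bar R_1=\bar R_2=2$. Let $A_1=A_2=\boldsymbol a$ be the indicator vector of the first $D/2$ coordinates. Let $c$ and $\xi$ be signs and let $I$ be uniform on $\{D/2+1,\dots,D-1\}$, all independent. Put
\[
\cX=c\,\boldsymbol a\boldsymbol a^\top+\xi\,(e_D+e_I)e_D^\top,\qquad y=0,\qquad f^*=0,\qquad\cJ=\emptyset .
\]
With probability at least $1-1/n$ the training indices $I_1,\dots,I_n$ are distinct. In that case the two leading eigenvectors of $\sum_i\cX_i\cX_i^\top$ are proportional to $\boldsymbol a$ and $w=\sum_i(e_D+e_{I_i})$. Those of $\sum_i\cX_i^\top\cX_i$ are proportional to $\boldsymbol a$ and $e_D$. Conditions~\ref{c:load}--\ref{c:dep} hold, with $\gamma=1/2$ and $\|\Sigma\|\le2$.

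The $(2,2)$ entry $\tilde c$ of the estimated core satisfies
\[
n+1-D\|w\|\,|\tilde c|=\one\{I\notin\{I_1,\dots,I_n\}\}.
\]
For large $n$ the left side is a predictor with $\Theta=0$ and $B=n^5$. Its objective value is zero and its risk is $1-n^{-2}$. With $W\asymp n^{1/4}$, the smallest admissible $\lambda$ and $t=\log n$, every term on the right of \eqref{eq:source} tends to zero.
\end{proof}

The remaining examples use fixed loadings whose column spaces contain those of the $A_m$.

\smallskip\noindent\textbf{Depth.}
Let $\bv=0$, $\cJ=\emptyset$, $c$ uniform on $[-1,1]$ and $f^*=c^2$. Every predictor is piecewise linear in $c$ with at most $3(W+1)^L$ pieces. On a piece of length $l$ the integrated squared error is at least $l^5/180$, so the risk is at least a constant times $W^{-4L}$. Letting $n$ and the $D_m$ grow much faster than $W$ contradicts \eqref{eq:source} when $2L<\beta$. This is the familiar piece-counting argument \citep[see][]{yarotsky2017error}.

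\smallskip\noindent\textbf{Weight bound.}
Let $f^*\equiv1$ and let $\bx=0$ with probability $1/2$. If $B=1/(2W+2)$, then every predictor has $|f(0)|\le1/2$, so its risk is at least $1/8$ for all $n$ and $W$.

\smallskip\noindent\textbf{Rows of the loading matrix.}
Let $A_m=D_m^{1/2}e_1$, $\cJ=\{1\}$ and $f^*=v_1$. Let $\sqrt p\,c$ and $v_1$ be independent signs, and let the other entries of $\bv$ vanish. With probability $1/2$ we have $\bx=0$, and $v_1$ is then still a sign. Every function of $\bx$ has risk at least $1/2$.

\smallskip\noindent\textbf{Input size.}
Let $D_m=n^2$, $\bar R_m=n$, $A_m=(1,\dots,1)^\top$, $\cJ=\emptyset$ and $y=0$. Let $c$ and the entries of $\bv$ be independent signs. Since $\bar r>n$, some unit vector $w$ is orthogonal to every $\hat A^\top\bx_i$. Then $T_1(\sqrt p\,w^\top\hat A^\top\bx)$ is an exact minimizer for $B=n^2$. Its argument is a weighted sum of independent signs with variance at least one, so its risk is bounded below by the Paley--Zygmund inequality. Yet the right side of \eqref{eq:source} tends to zero for $W\asymp n^{1/4}$ and $t=\log n$.

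\end{document}
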